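# Classification of Explicit Buffer Starvation Formulas for Matrix-Exponential Arrivals with Application to ON/OFF Traffic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under Poisson arrivals, the Ballot theorem gives the starvation probability of a finite media file explicitly. Under ON/OFF arrivals it is computed by a recursion. We determine how far explicit formulas extend when playback times are exponential. A formula is called explicit if it is built from hypergeometric terms and $n^n$ by sums, products, shifts and nested partial sums.

Among renewal arrivals with a rational Laplace transform, exactly three families have an explicit formula, whatever the prefetching threshold and the number of starvations. One family contains the Erlang laws, and two come from Chebyshev polynomials. No ON/OFF (interrupted Poisson) source is among them.

For the same class of renewal arrivals, at traffic intensity other than one, we find the least order of a linear recursion in the file size with polynomial coefficients. It is two for Poisson traffic and four for ON/OFF traffic. Finally, we exclude an explicit starvation probability, at all large thresholds, for Markov-modulated Poisson traffic with positive rates, at least two states and a unique slowest state.

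## I. Introduction

A media player starves when its buffer empties before the file ends. It then waits for $x$ packets before it resumes. Choosing $x$ requires the distribution of the number of starvations in a file of $N$ packets.

Xu, Altman, El-Azouzi, Haddad, Elayoubi and Jimenez [1] compute this distribution in two ways. For an M/M/1 buffer with traffic intensity $\rho$, the Ballot theorem gives the starvation probability

$$P_s(N)=\sum_{k=x}^{N-1}\frac{x}{2k-x}\binom{2k-x}{k-x}\frac{\rho^{k-x}}{(1+\rho)^{2k-x}},\tag{1}$$

and there is a similar sum for M/D/1. For ON/OFF arrivals they observe that the standard Ballot argument fails, and they use a recursion of cost $O(N^3)$ instead. This leaves open whether some other argument could produce a formula like (1).

Our goal is to settle this question for all renewal arrivals with a rational Laplace transform. These are the matrix-exponential laws, and they include all phase-type laws. We allow formulas far more general than (1), with any number of products and nested partial sums (Definition 1). We do not allow arbitrary multiple sums in which $N$ also enters the summands. The coefficients of every algebraic series can be written that way [12], so that notion would not distinguish between arrival laws.

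With exponential playback, our results are the following.

- We list all matrix-exponential renewal laws with an explicit formula (Theorem 1). Besides the Erlang laws, the list contains laws whose phase rates are tuned to the playback rate.
- No ON/OFF source is on the list, for any positive rates. Neither is any non-exponential law with coefficient of variation at least one (Corollary 1).
- For a matrix-exponential renewal law with $\rho\ne1$, the shortest recursion in $N$ has order $\kappa+1$, where $\kappa$ counts the distinct zeros and poles of the transform (Theorem 2). For a fixed threshold and number of starvations, this gives an $O(N)$ computation.
- The impossibility extends to Markov-modulated Poisson traffic with positive rates, at least two states and a unique slowest state, for the starvation probability at all large thresholds (Theorem 3).

Section II discusses earlier work. Section III derives a necessary condition for explicit formulas, and Section IV proves the classification. Section V treats recursions and Section VI treats modulated traffic. Section VII gives examples and Section VIII concludes.

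## II. Related Work

Starvation has been studied through bounds [2], [4], diffusion approximations [3] and the exact methods of [1]. Takács [5] developed the Ballot approach to queues, and the solvability of the Erlang case is classical. Ballot identities also hold for stationary sequences [6], and [7] gives one for a Markov-modulated risk model. Such identities reduce a first-passage problem to the law of a partial sum. They do not say whether the answer has a closed form. Neuts [8] gives the matrix equation that we use for modulated traffic.

Our notion of an explicit formula extends the Liouvillian sequences of symbolic summation [10], [11]. The algorithms of Petkovšek [9] and of Hendriks and Singer [10] find the closed-form solutions of one given recursion. They could test a single numerical instance of our problem, whereas we treat all rates, thresholds and numbers of phases. The upper bound in Theorem 2 is an instance of the reduction of Bostan, Dumont and Salvy [13]. What we add there is the matching lower bound for the starvation sequence itself.

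Several tools are borrowed. Pseudo-reflections in the monodromy of hypergeometric equations are central to [14]. The link between ramification and the order of a recursion appears in [15], [16]. Pakovich and Muzychuk [17] applied Schur rings to the inverse branches of a polynomial in a different problem. The series for the inverses of trinomials and Chebyshev polynomials are classical. To our knowledge, the classification and the impossibility results below are new.

## III. A Necessary Condition for Explicit Formulas

### A. System Description

We use the model of [1]. Playback times are independent and exponential with rate $\mu$. Playback starts, and resumes after a starvation, when the buffer holds $x\ge1$ packets or the rest of the file. The empty buffer after packet $N$ is not a starvation.

We write $P_s(j,N)$ for the probability of exactly $j$ starvations, and $P_s(N)=1-P_s(0,N)$. The traffic intensity $\rho$ is the mean arrival rate divided by $\mu$.

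For an endless stream, let $L\le\infty$ be the number of packets played before the buffer first empties. Put $F_x(z)=E[z^L;L<\infty]$. Then $P_s(N)=P(L\le N-1)$.

### B. Explicit Formulas

We identify sequences that agree for all large $n$. A *term* is a sequence with $a_{n+M}=r(n)a_n$ for some integer $M\ge1$ and some $r\in\mathbb C(n)$. Examples are rational functions, powers $c^n$, and factorials or binomial coefficients whose arguments are affine in $n$ with rational slopes.

**Definition 1.** The *explicit* sequences form the smallest ring that contains all terms and $n^n$, and is closed under the shifts $n\mapsto n\pm1$ and under partial summation.

This ring contains all Liouvillian sequences, because they are interlacings of linear combinations of nested sums of terms [11, Theorems 2 and 3]. It contains (1). We include $n^n$ so that it also contains the M/D/1 formula of [1]. A formula may depend in any way on $x$, $j$ and the rates.

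The next lemma is proved in the Appendix. Write $\vartheta=z\,d/dz$.

**Lemma 1.** Let $F$ be an algebraic power series with explicit coefficients. There are an integer $M\ge1$ and operators $\mathcal L_i=P_i(\vartheta)-z^MQ_i(\vartheta)$, with polynomials $P_i\neq0$ and $Q_i$, such that $\mathcal L_r\cdots\mathcal L_1F$ is a polynomial.

### C. Consequences for Analytic Continuation

A *system* is a local system with finite monodromy on $\mathbb C$ minus finitely many points. The main example is the linear span $V(F)$ of the branches of an algebraic function $F$, on which loops act by analytic continuation. A system has an invariant Hermitian product, so it is a direct sum of irreducible systems.

We write $g_c$ for a small loop around $c$, and $g$ for a large counterclockwise circle. A system is *ramified* at $c$ if $g_c\ne1$.

An irreducible system is *polygonal* if, for some $c\ne0$ and some $\omega=e^{2\pi\mathrm i/m}$ with $m\ge1$:

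- its ramification points in $\mathbb C^*$ are exactly $c,c\omega,\dots,c\omega^{m-1}$;
- at each such point $c'$, the operator $g_{c'}-1$ has rank one;
- it is isomorphic to its pullback under $z\mapsto\omega z$.

A system is *admissible* if each irreducible summand is polygonal or is unramified on $\mathbb C^*$. Subsystems, quotients and direct sums of admissible systems are admissible.

We use the following classical result (see [18]).

**Perron's theorem.** If the leading coefficient of a linear differential equation with polynomial coefficients vanishes to order $e$ at $c$, then the solutions holomorphic at $c$ have codimension at most $e$ in the solution space.

**Lemma 2.** If $F$ is an algebraic power series with explicit coefficients, then $V(F)$ is admissible.

**Proof:** Put $F^{(i)}=\mathcal L_i\cdots\mathcal L_1F$. The operator $\mathcal L_i$ maps $V(F^{(i-1)})$ onto $V(F^{(i)})$ and commutes with continuation. Its kernel lies in the system $S$ of algebraic solutions of $\mathcal L_iy=0$. Since $F^{(r)}$ is a polynomial, it suffices to show that $S$ is admissible.

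The leading coefficient of $\mathcal L_i$ has the form $z^k(p-qz^M)$. Its nonzero roots, if any, are simple and form a regular $M$-gon. By Perron's theorem, $g_c-1$ has rank at most one on $S$ at each root. Hence two different irreducible subsystems cannot share a ramification point in $\mathbb C^*$.

Rotations by $M$-th roots of unity preserve $S$. If an irreducible subsystem is ramified at $c$ and $c'$, the rotation by $c'/c$ must therefore map it to itself. Its ramification points thus form one orbit of the group of rotations that preserve it. ∎

The next lemma applies when there is a single dominant singularity, as there will be for our generating functions.

**Lemma 3.** Let $R>0$, and let $p$ be a section of a system that is single-valued on $|z|<R$ and unbranched at every point of $|z|=R$ except possibly $R$. Let $U$ be the subsystem generated by $p-g_Rp$. If $U$ is admissible, then $g$ fixes no nonzero vector of $U$.

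**Proof:** Let $V$ be an irreducible summand of $U$, and replace $p$ by its orthogonal projection on $V$. We have $p\ne g_Rp$, since the original difference generates $U$. So $V$ is polygonal, with its polygon on $|z|=R$.

The section $p$ therefore extends to $\mathbb C^*\setminus[R,\infty)$. Its jump across the slit is nonzero, so it spans the image of $g_R-1$.

Let $v$ be fixed by $g$, that is, a single-valued section on $|z|>R$. The product $\langle v,p\rangle$ is constant on the connected set $\{|z|>R\}\setminus[R,\infty)$. Comparing the two edges of the slit shows that $v$ is orthogonal to the image of $g_R-1$. As $g_R$ is unitary, $g_Rv=v$.

This holds for every such $v$, so by rotation it holds at every vertex of the polygon. Thus $v$ is fixed by all loops. Since $V$ is irreducible and ramified, $v=0$. ∎

## IV. Starvation Analysis for Renewal Arrivals

In this section the inter-arrival times are positive and i.i.d., with a rational Laplace transform $A(\theta)$.

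### A. The Classification

**Theorem 1.** Fix $x\ge1$ and $j\ge0$. The sequence $N\mapsto P_s(j,N)$ is explicit if and only if one of the following holds.

(i) For some $\nu>0$, some integer $K\ge1$ and some $M\in\{1,2,3,4\}$,
$$A(\theta)=\frac{\text{const}}{u^K(1+u+\dots+u^{M-1})},\qquad u=\frac{\theta+\nu}{\mu+\nu}.$$

(ii) For some $d\ge3$ and $c>0$, the inter-arrival time is a sum of independent exponential times with positive rates
$$\nu_i=c\,\sin\frac{i\pi}{2d}\,\sin\frac{(i+1)\pi}{2d}-\mu,\qquad 1\le i\le d-1.$$

(iii) The same holds with $\nu_i=c\,\sin^2(i\pi/d)-\mu$.

Every member of (i) is a probability law. The case $M=1$ is Erlang, and $M=2$ adds a phase of rate $2\nu+\mu$. For $M=3,4$, note that $1/(u(1+\delta u+u^2))$, with $\delta\in\{0,1\}$, is the transform of $1-y(t)$, where $y''+\delta y'+y=0$, $y(0)=1$ and $y'(0)=0$. This is nonnegative because $y^2+y'^2$ does not increase. The remaining factors are exponential phases.

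Subsections B–D prove necessity, and Subsection E proves sufficiency.

### B. The Generating Function

Let $q_k>0$ be the probability that a Poisson process of rate $\mu$ has $k$ points in one inter-arrival time. Define

$$\phi(s)=\sum_k q_ks^k=A(\mu(1-s)),\qquad f(s)=\frac{s}{\phi(s)}.$$

The rational function $f$ has a simple zero at $0$ and a pole at $\infty$. Also $f(1)=1$ and $f'(1)=1-1/\rho$.

The abscissa of convergence $-\nu<0$ of $A$ is a pole [22]. Hence $b=1+\nu/\mu$ is a zero of $f$, and

$$\operatorname{Re}s\ge b\quad\text{for every zero } s\ne0\text{ of }f.\tag{2}$$

On $(0,b)$, the function $1/f=\sum q_ks^{k-1}$ has a positive second derivative and tends to infinity at both ends. So $f$ has exactly one critical point $s^*$ there, and it is simple. Put $R=f(s^*)$.

Let $B(z)$ be the power series with $B=z\phi(B)$. By the singular inversion theorem for aperiodic $\phi$ [19, Section VI.7], $B$ is analytic on $|z|\le R$ except at $R$, where it has a square-root branch point and takes the value $s^*$.

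**Lemma 4.** We have
$$H(z):=\sum_{N\ge1}P_s(j,N)z^{N-1}=\Psi(B(z)),$$
where $\Psi$ is rational with a simple pole at $s=1$. All other poles of $\Psi$ are zeros or poles of $f$.

**Proof:** In an endless stream, each playback run starts at an arrival epoch with $x$ packets, so the run lengths are independent copies of $L$. The file has at least $j$ starvations exactly when the first $j$ lengths sum to at most $N-1$. Hence $H=F_x^j(1-F_x)/(1-z)$.

Let the coefficient of $z^n$ in $w_i(z)$ be the probability that a buffer with $i$ packets just after an arrival survives $n$ inter-arrival times. Then $w_i=1+z\sum_{k<i}q_kw_{i+1-k}$, which gives

$$(z-f(y))\sum_{i\ge1}w_iy^{i-1}=zw_1-\frac{f(y)}{1-y}.$$

Taking $y=B(z)$ yields $w_1=1/(1-B)$. Therefore

$$w_x=\frac{p_x(1/z)}{1-B}+r_x(1/z),\qquad p_x(1/z)=[y^{x-1}]\frac1{1-f(y)/z},$$

with polynomials $p_x$ and $r_x$.

The series $\bar\phi=(1-\phi)/(1-y)$ has nonnegative coefficients and $\bar\phi(0)<1$. Since $1/(1-f)=\phi/((1-y)(1-\bar\phi))$, we get $p_x(1)>0$.

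Now
$$\frac{1-F_x}{1-z}=\sum_{n\le x-2}z^n+z^{x-1}w_x=\Psi_0(B),$$
where $\Psi_0$ has the stated poles. Moreover $F_x=\Phi(B)$ with $\Phi=1-(1-f)\Psi_0$, and $\Phi(1)=1-p_x(1)(1-1/\rho)$.

If $\rho\le1$, then $\Phi(1)\ge1$. If $\rho>1$, then $B(1)=1$ and $\Phi(1)=P(L<\infty)>0$. So $\Psi=\Phi^j\Psi_0$ keeps the simple pole. ∎

Let $d=\deg f$, and let $s_0=B,s_1,\dots,s_{d-1}$ be the branches of $f^{-1}$, where $s_1$ meets $s_0$ at $R$. Loops permute the branches transitively. This defines a system $\mathbb C^d$ with basis $e_0,\dots,e_{d-1}$. Let $U$ be the subsystem generated by $e_0-e_1$.

**Lemma 5.** The map $e_i\mapsto\Psi(s_i)$ from $\mathbb C^d$ onto $V(H)$ is injective on $U$. If $\rho\ne1$, it is injective on $\mathbb C^d$.

**Proof:** The kernel is a subsystem. If $\rho\ne1$, exactly one branch takes the value $1$ at $z=1$, and only for that branch is $\Psi(s_i)$ unbounded there. The corresponding coordinate vanishes on the kernel. By transitivity, all coordinates do.

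If $\rho=1$, then $R=s^*=1$. The functions $\Psi(s_0)$ and $\Psi(s_1)$ behave like $\pm c(1-z)^{-1/2}$ with $c\ne0$, and the others are bounded. So the kernel is orthogonal to $e_0-e_1$, and hence to $U$. ∎

By Lemmas 2 and 5, *if $P_s(j,N)$ is explicit, then $U$ is admissible*. This condition no longer involves $x$ or $j$.

### C. The Transform Has No Zeros

**Lemma 6.** If $U$ is admissible, then $f$ is a polynomial.

**Proof:** Join two branches if they form an image of the pair $\{s_0,s_1\}$ under some loop. The components of this graph are blocks of the monodromy group. The space $U$ consists of the vectors that sum to zero on each block.

By the Galois correspondence and Lüroth's theorem, $f=f_2\circ f_1$ with rational $f_1,f_2$, where $f_1(s_i)=f_1(s_{i'})$ exactly when $s_i$ and $s_{i'}$ share a block. The quotient $\mathbb C^d/U$ is the permutation system of $f_2$. Since $f_1(s_0)=f_1(s_1)$, the point $s^*$ is critical for $f_1$.

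In the permutation system of a rational map, the fixed space of $g$ has dimension equal to the number of distinct poles on the sphere. By Lemma 3 with $p=e_0$, the maps $f$ and $f_2$ have equally many poles. So $f_1$ is totally ramified at each pole of $f$.

Two such points would account for all $2\deg f_1-2$ critical points of $f_1$, leaving none for $s^*$. Hence $\infty$ is the only pole of $f$. ∎

### D. The Polynomial Case

**Lemma 7.** If $U$ is admissible, then one of (i)–(iii) holds.

**Proof:** By Lemma 6, $f$ is a polynomial. If $d=2$, the law is exponential, so let $d\ge3$. Let $\bar s$ be the mean of the zeros of $f$, and regard $f$ as a polynomial in $u=s-\bar s$. We may rescale $u$ freely. The branches $u_i=s_i-\bar s$ sum to zero. Let $V$ be their span.

**Step 1: the critical values.** Let $\Theta$ be a linear map that commutes with continuation and sends $V$ to algebraic functions that are locally bounded and $O(|z|^{1/d})$ at infinity. Then $\Theta u_0$ is fixed by every loop that fixes $u_0$, so it is a rational function of $u_0$. The bounds force $\Theta u_i=\alpha u_i+\beta$. Summing over $i$ gives $\beta=0$. Thus $\Theta$ is a scalar.

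Applied to projections, this shows that $V$ is irreducible. The map $e_i\mapsto u_i$ is nonzero on $U$, so $V$ is admissible.

The branches $u_i$ are distinct, so $V$ is ramified at every critical value of $f$. Hence $V$ is polygonal, and the nonzero critical values form a polygon $R,R\omega,\dots,R\omega^{m-1}$. Taking for $\Theta$ the isomorphism with the pullback shows that $V$, as a space of functions, is invariant under $z\mapsto\omega z$.

On $|z|>R$ we can therefore write the branches as

$$u_i=Y(\zeta^it),\qquad t^d=z,\quad \zeta=e^{2\pi\mathrm i/d},\quad Y(t)=\sum_{l\le1}c_lt^l.$$

Here $c_1\ne0$, and $c_l=0$ when $d\mid l$.

The function $B$ extends to $\mathbb C\setminus[R,\infty)$. Its two boundary values on the slit are the branches that meet at $s^*$, and $g$ takes one to the other. We move the base point just to the right of $R$ and label these branches $u_0,u_1$.

The loop $\tau=g_R$ exchanges them. On $V$ it has the eigenvalue $-1$, and $\tau-1$ has rank one. So $\tau$ is an involution on $V$, and it permutes the branches by disjoint transpositions.

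**Step 2: the transpositions.** Identify $\mathbb C^d$ with $\mathbb C[X]/(X^d-1)$ by $e_i=X^i$. Then $g$ is multiplication by $X$, and $U$ is the space of all vectors with sum zero.

Let $\mathcal S$ be the ring of those $h=\sum h_iX^i$ for which multiplication by $h$ commutes with all loops. Equivalently, the matrix $(h_{i-i'})$ is unchanged when a loop permutes its rows and columns. Thus $\mathcal S$ contains $J=\sum_iX^i$ and is closed under $X\mapsto X^{-1}$. With $h$, it also contains the indicator of each level set of the coefficients of $h$.

The kernel of $e_i\mapsto u_i$ is an ideal. So $\mathcal S$ acts on $V$, by scalars according to Step 1. This means that

$$h(\zeta^l)=h(\zeta)\quad\text{whenever }h\in\mathcal S\text{ and }c_l\ne0.\tag{3}$$

Split $U$ into irreducible summands. The projections onto them commute with $X$, so they are multiplications by elements of $\mathcal S$. In each summand, the component of $1-X$ is nonzero and spans the image of $\tau-1$.

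Let $(a,a+\ell)$ be a transposition of $\tau$, with $1\le\ell\le d-1$. Each component of $X^a-X^{a+\ell}$ lies in the image of $\tau-1$. Hence $X^a-X^{a+\ell}=h\cdot(1-X)$ for some $h\in\mathcal S$. This determines $h$ up to a multiple of $J$, so

$$I(X)=X^a+X^{a+1}+\dots+X^{a+\ell-1}\in\mathcal S.\tag{4}$$

Suppose that $2\le\ell\le d-2$. The coefficient of $X^i$ in $I(X)I(X^{-1})$ is $\ell$ for $i=0$, is $\ell-1$ for $i=\pm1$, and is smaller otherwise. It follows that $X+X^{-1}\in\mathcal S$.

**Step 3: the case $X+X^{-1}\in\mathcal S$.** By (3), $Y=Y_++Y_-$, where $Y_\pm$ contains only exponents $\equiv\pm1\pmod d$.

By Newton's identities, $\sum u_i^2=2dY_+Y_-$ is constant, and $\sum u_i^d$ is a nonconstant affine function of $z$. The latter sum equals $d(Y_+^d+Y_-^d)$ plus a constant.

If $Y_-=0$, then $f=\alpha u^d+\beta$, which has no simple critical point. So we can rescale to $Y_+Y_-=1/4$. This gives $f=\alpha T_d(u)+\beta$, where $T_d$ is the Chebyshev polynomial.

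The critical values are $\beta\pm\alpha$. By Step 1, either they are opposite or one of them is zero. Thus $f$ is proportional to $T_d$ or to $1\pm T_d$.

In both cases the zeros are real in the variable $u$. Two of them are $s=0$ and $s=b$, so $u$ is a real affine function of $s$. By (2), the simple zero $s=0$ is an extreme zero. After a change of sign, it is the largest zero in $u$.

The zeros in $u$ are then $\cos\frac{(2i+1)\pi}{2d}$ or $\cos\frac{2i\pi}d$, for $0\le i<d$. For $i\ge1$, the corresponding zeros $s=1+\nu_i/\mu$ are proportional to their distances from the largest one. This is (ii) or (iii).

**Step 4: the case $X+X^{-1}\notin\mathcal S$.** Every transposition of $\tau$ now has the form $(a,a+1)$, and $X^a\in\mathcal S$ by (4). Conversely, if $X^a\in\mathcal S$, then $X^a$ commutes with $\tau$, so $(a,a+1)$ is a transposition.

These $a$ form a subgroup of $\mathbb Z_d$. Let $k$ be its order and put $d'=d/k\ge2$. We cannot have $d=4$ and $d'=2$, since then $X+X^{-1}=J-1-X^2\in\mathcal S$.

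The rank of $\tau-1$ is $k$, so $U$ has exactly $k$ irreducible summands. The $k$ eigenspaces of $X^{d'}$ in $U$ are nonzero subsystems, so they are these summands. By (3), $V$ is isomorphic to the one with eigenvalue $\zeta^{d'}$. Comparing the eigenvalues of $g$, we see that every nonzero class modulo $d$ that is $\equiv1\pmod k$ contains some $l$ with $c_l\ne0$.

Take any critical point $v$ of $f$ with a nonzero value $R\eta^d$. Let $Y(\zeta^at)$ be a branch tending to $v$ as $t\to\eta R^{1/d}$, and let $Y(\zeta^{a+\ell}t)$ be its image under $g_{R\eta^d}$. Their difference spans the image of $g_{R\eta^d}-1$ on $V$.

The function $Y(t/\eta)-Y(\zeta t/\eta)$ lies in $V$ by Step 1, and it changes sign under the same loop. Hence, for some $\sigma\ne0$,

$$Y(\zeta^at)-Y(\zeta^{a+\ell}t)=\sigma\,\big(Y(t/\eta)-Y(\zeta t/\eta)\big).\tag{5}$$

Comparing coefficients gives $|1-\zeta^{\ell l}|=|\sigma||1-\zeta^l|$ for all $l\equiv1\pmod k$, the case $d\mid l$ being trivial. With $\xi=\zeta^k$, which has order $d'$, this reads

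$$2-\zeta^\ell\xi^{\ell i}-\zeta^{-\ell}\xi^{-\ell i}=|\sigma|^2\big(2-\zeta\xi^i-\zeta^{-1}\xi^{-i}\big)\quad\text{for all } i.$$

- If $d'\ge3$, independence of characters gives $|\sigma|=1$ and $\zeta^{\ell}=\zeta^{\pm1}$.
- If $d'=2$, then $\cos(2\pi/d)\ne0$. The identity forces $\ell$ odd, $|\sigma|=1$ and $\cos(2\pi\ell/d)=\cos(2\pi/d)$.

In both cases $\ell\equiv\pm1\pmod d$. After exchanging the two branches if necessary, $\ell=1$. Then (5) gives $Y(\zeta^at)=\sigma Y(t/\eta)$. Therefore $f(\sigma u)=\eta^df(u)$ and $v=\sigma u^*$, where $u^*$ corresponds to $s^*$.

**Step 5: the form of $f$ in this case.** Let $\Gamma$ be the group of all $\sigma\neq0$ for which $f(\sigma u)/f(u)$ is constant. It is cyclic of some finite order $M$, because $f$ is not a monomial.

By Step 4, the critical points with nonzero value form the orbit $\Gamma u^*$, and all are simple. Counting the zeros of $f'$ shows that $f$ has $|\Gamma u^*|+1$ distinct zeros.

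If the orbit is a single point, then $f$ is proportional to $s(b-s)^{d-1}$, which is the Erlang case.

Otherwise $M\ge2$, and the zeros are $u=0$ and one orbit of size $M$. The zero $s=0$ cannot be $u=0$. If it were, then $B(\sigma z)=\sigma B(z)$ for $\sigma\in\Gamma$, and $B$ would have several singularities on $|z|=R$.

So the orbit consists of simple zeros, and $f$ is proportional to $u^K(1-u^M)$ with $u=1-s/\bar s$ and $K\ge1$. The number $\bar s$ is real and, by (2), positive. It is the smallest positive zero, so $\bar s=b$. Now (2) requires $\cos(2\pi/M)\le0$, that is, $M\le4$. Since $1-s/b=(\theta+\nu)/(\mu+\nu)$, this is (i). ∎

### E. The Formulas

We complete the proof of Theorem 1 by showing sufficiency. In all three families $f$ is a polynomial. By Lemma 4, $z^k(1-z)H(z)$ is a polynomial in $B$ for some $k$. So it is enough to find a basis of polynomials in $B$ whose coefficient sequences are terms.

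In (i), the variable $y=u^K(1-u^M)$ is proportional to $z$. Lagrange inversion in $1-u^M$ gives

$$[y^n]\,u^k=-\frac{k}{Mn}\binom{(Kn-k)/M+n-1}{n-1},\qquad n\ge1.\tag{6}$$

In (ii) and (iii) we use the basis $T_k(u)=\sum_nh_ny^n$. Here $y=T_d(u)$ in (ii) and $y=(1-T_d(u))/2$ in (iii), and again $y$ is proportional to $z$.

The function $h(w)=\cos(\frac kd\arccos w)$ satisfies $(1-w^2)h''-wh'+(k/d)^2h=0$. Expanding at $w=0$ and at $w=1$ gives, respectively,

$$h_{n+2}=\frac{n^2-k^2/d^2}{(n+1)(n+2)}\,h_n,\qquad h_{n+1}=\frac{n^2-k^2/d^2}{(n+1)(n+\frac12)}\,h_n.$$

All these sequences are terms. ∎

### F. ON/OFF Bursty Traffic

An ON/OFF source sends packets at Poisson rate $\lambda>0$ during ON periods, which are exponential with rate $\alpha>0$. In [1] the OFF periods are exponential with rate $\beta$. We allow any positive i.i.d. OFF periods with a rational transform $O(\theta)$.

**Corollary 1.** For such a source, $P_s(j,N)$ is not explicit for any $x\ge1$ and $j\ge0$. The same holds for every non-exponential renewal law with a rational transform and coefficient of variation at least one.

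**Proof:** The source is a renewal process with
$$A(\theta)=\frac{\lambda}{\lambda+\theta+\alpha-\alpha O(\theta)}.$$
This vanishes at the poles of $O$, whereas the transforms in Theorem 1 have no zeros.

For the second claim, take a non-exponential law on the list. Then $1/A=1+p_1\theta+p_2\theta^2+\cdots$ is a real polynomial of degree at least two with all zeros in the open left half-plane. So $p_2>0$, and the variance $p_1^2-2p_2$ is less than the squared mean $p_1^2$. ∎

### G. Extension to General Playback

The roles of arrivals and playback can be exchanged.

**Corollary 2.** Let arrivals be Poisson with rate $\lambda$, and let playback times be positive and i.i.d. with a rational transform. Then $P_s(N)$ is explicit for all thresholds if and only if the playback law is listed in Theorem 1, with $\lambda$ in place of $\mu$.

**Proof:** Define $\phi$, $f$ and $B$ from the playback transform and $\lambda$. The branching description of the busy period [5] gives $F_x=B^x$. Sufficiency follows from Subsection E.

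Conversely, the maps $e_i\mapsto s_i^x$ for $1\le x\le d$ have no common kernel, by the Vandermonde determinant. So $\mathbb C^d$ embeds in $\bigoplus_xV(F_x)$ and is admissible. Lemma 7 applies. ∎

## V. The Shortest Recursion

We return to exponential playback. A *recursion of order $r$* is a relation $\sum_{i=0}^rp_i(N)P_s(j,N+i)=0$ that holds for all large $N$, with polynomials $p_i$ not all zero.

**Theorem 2.** Consider renewal arrivals whose transform $A$ is rational, with $\kappa$ distinct zeros and poles in $\mathbb C$ in total. Let $\rho\ne1$. For every $x\ge1$ and $j\ge0$, the least order of a recursion for $P_s(j,N)$ is $\kappa+1$.

**Proof:** *Lower bound.* The function $f$ has $\kappa+2$ distinct zeros and poles on the sphere. By Lemma 5 and the Riemann–Hurwitz formula, on $V(H)$ we have

$$\sum_{c\in\mathbb C^*}\operatorname{rank}(g_c-1)=\sum_{c\in\mathbb C^*}\big(d-|f^{-1}(c)|\big)=\kappa.$$

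The elements of $V(H)$ that are holomorphic at $c$ have codimension at least $\operatorname{rank}(g_c-1)$. At $c=1$ the codimension is strictly larger, because one branch is fixed by $g_1$ and has a pole. So these codimensions sum to at least $\kappa+1$.

Extend the sequence by zero to $N\le0$. Multiplying a recursion of order $r$ by a suitable polynomial makes it valid for all integers $N$. It then becomes a differential equation $\sum_{i=0}^rz^iP_i(\vartheta)H=0$. The leading coefficient has at most $r$ nonzero roots, counted with multiplicity. Perron's theorem gives $r\ge\kappa+1$.

*Upper bound.* We follow the reduction of [13]. Let $D$ be the squarefree polynomial of degree $\kappa+1$ that vanishes at the finite zeros and poles of $f$. Then

$$[z^{n+i}]\,(1-z)H=\operatorname{Res}_{s=0}\,h_if^{-n},\qquad h_i=(1-f)\Psi f'f^{-i-1}\in\mathbb C[s,1/D].$$

For $h\in\mathbb C(n)[s,1/D]$, subtracting $h'-nhf'/f$ from $h_i$ does not change the residue. Multiples of $h=(s-c)^{-k}$, with $D(c)=0$ and $k\ge1$, remove all multiple poles. Multiples of $h=s^k$, with $k\ge0$, then make the result $O(s^{-2})$ at infinity.

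What remains has the form $P/D$ with $\deg P<\kappa$. So the reductions of $h_0,\dots,h_\kappa$ are linearly dependent over $\mathbb C(n)$. The first differences of $P_s(j,N)$ thus satisfy a recursion of order $\kappa$, and $P_s(j,N)$ satisfies one of order $\kappa+1$. ∎

**Remark 1:** The ON/OFF source of [1] has
$$A(\theta)=\frac{\lambda(\theta+\beta)}{\theta^2+(\lambda+\alpha+\beta)\theta+\lambda\beta},$$
with one zero and two distinct poles. For $\rho\ne1$, the least order is therefore four, against two for Poisson arrivals.

For fixed rates, $x$ and $j$, the recursion gives all file sizes up to $N$ in $O(N)$ exact arithmetic operations. The $O(N^3)$ scheme of [1] does more, since it also covers all initial buffer levels.

## VI. Markov-Modulated Traffic

We now drop the renewal assumption. An irreducible Markov chain with generator $Q$, $m\ge2$ states and any initial law modulates the source. In state $i$, packets arrive at Poisson rate $\lambda_i$.

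**Theorem 3.** Suppose that $0<\lambda_1<\lambda_i$ for all $i\ge2$. Then $P_s(N)$ is not explicit for any sufficiently large threshold $x$.

**Proof:** We construct a nonzero vector that Lemma 3 would forbid.

**Step 1: the matrix equation.** Put $\Lambda=\operatorname{diag}(\lambda_i)$ and $C=Q-\Lambda-\mu I$. Let $G(z)$ be the first-passage matrix for a decrease of the buffer by one packet, with $z$ marking departures. First-step analysis, as in [8], gives

$$\Lambda G^2+CG+\mu zI=0,\qquad F_x=\pi_xG^x\mathbf 1.\tag{7}$$

Here $\pi_x$ is the law of the state at the $x$-th arrival. It converges to a probability vector $\pi$, since $(\Lambda-Q)^{-1}\Lambda$ is a positive stochastic matrix.

Any solution $G$ of the matrix equation gives a factorization

$$Z(u):=\Lambda u^2+Cu+\mu zI=(\Lambda u+\Lambda G+C)(uI-G).$$

So its eigenvalues are $m$ of the $2m$ roots of $\det Z$.

Suppose that they are disjoint from the other $m$ roots. Then the Sylvester map $W\mapsto(\Lambda G+C)W+\Lambda W\tilde G$ is invertible for every $\tilde G$ with the same spectrum as $G$. Hence $G$ is the only solution with that spectrum, and it is analytic in $z$ by the implicit function theorem. This applies at $z=0$, where $G=0$. In particular, $G(z)$ is algebraic.

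**Step 2: the dominant singularity.** For real $u$, let $\chi(u)$ be the Perron eigenvalue of $Q+(u-1)\Lambda$. It is simple and convex in $u$ [20], with $\chi'>0$ and $\chi(1)=0$.

The function $f(u)=u(1-\chi(u)/\mu)$ has $f'>0$ for $u\le0$ and $f''<0$ for $u\ge0$. It tends to $-\infty$ at both ends. So it has a nondegenerate maximum $R>0$ at some $u^*>0$.

For $z<R$, the equation $f(u)=z$ has two real solutions $u_-<u^*<u_+$. They are simple roots of $\det Z$ when $z\ne0$, and they merge into a double root at $z=R$.

Let $v>0$ be the null vector of $Z(u^*)$ at $z=R$. The iteration $G\leftarrow(-C)^{-1}(\mu RI+\Lambda G^2)$, started at $0$, preserves $Gv\le u^*v$. So the series $G(z)$ converges on $|z|\le R$.

For $|u|=u^*$ and $|z|\le R$, the matrix $\operatorname{diag}(v)^{-1}Z(u)\operatorname{diag}(v)/u$ equals a Markov generator minus the diagonal matrix with entries
$$\lambda_i(u^*-u)+\mu(R/u^*-z/u).$$
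These entries have positive real parts unless $(u,z)=(u^*,R)$. Apart from that point, $Z(u)$ is therefore invertible by diagonal dominance. The same argument shows that $\Lambda u+C$ is invertible for $|u|\le u^*$.

By continuity from $z=0$, exactly $m$ roots lie in $|u|<u^*$ when $|z|\le R$ and $z\ne R$, and they form the spectrum of $G$. By Step 1, $G$ is analytic on $|z|\le R$ except at $R$.

The spectrum of $G^\dagger=g_RG$ is that of $G$ with $u_-$ replaced by $u_+$. For $0<z<R$, the matrix $G$ is positive, and its Perron root is $u_-$. Let $\Pi$ be the corresponding spectral projection. Then $c(z)=\pi\Pi\mathbf 1$ is positive on $(0,R)$, so it is a nonzero algebraic function.

**Step 3: continuation to $-\infty$.** Continue $G$ and $G^\dagger$ leftwards along the real axis, passing just above any singular points.

For $z<0$, no root lies on the imaginary axis. Indeed $Z(0)=\mu zI$, and for other imaginary $u$ the matrix $Z(u)/u$ is $C$ plus an imaginary diagonal matrix, which is diagonally dominant.

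Near $z=0$ we have $G\sim\mu z(-C)^{-1}$. So the spectrum of $G$ lies in the left half-plane for small $z<0$, and hence for all $z<0$.

As $z\to-\infty$, the $2m$ roots are asymptotic to $\pm\sqrt{-\mu z/\lambda_i}$. The spectrum of $G$ consists of the $m$ roots with the minus sign. The loop $g$ reverses the signs, so $g^2G=G$ by Step 1.

The growth of $\chi$ at $\pm\infty$ gives
$$u_-\sim-\sqrt{-\mu z/\lambda_1},\qquad u_+\sim\sqrt{-\mu z/\max\nolimits_i\lambda_i}.$$
Put $\bar u=gu_-$. Because the slowest state is unique, $\{u_-,\bar u\}$ is an orbit of $g$. Neither root is an eigenvalue of $G^\dagger$, so neither is an eigenvalue of any $g^kG^\dagger$.

Both roots are real. Taking the Schur complement at the first diagonal entry of $Z$ shows that both satisfy $\lambda_1u^2+C_{11}u+\mu z=O(1)$. Hence $u_-+\bar u\to-C_{11}/\lambda_1>0$. For large negative $z$, the root $\bar u$ therefore has strictly larger modulus than all the others.

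**Step 4: a fixed vector.** Choose $r\ge1$ with $g^{2r}G^\dagger=G^\dagger$, and put

$$S_x=\sum_{k=0}^{2r-1}g^k(F_x-g_RF_x)=\sum_{k=0}^{2r-1}\pi_x\big[(g^kG)^x-(g^kG^\dagger)^x\big]\mathbf 1.$$

This function is fixed by $g$. Fix a large negative $z$ at which all these matrices are finite and $(gc)(z)\ne0$. The eigenvalue $\bar u$ occurs only in $g^kG$ with $k$ odd. Therefore

$$S_x(z)=\bar u^{\,x}\big(r\,(gc)(z)+o(1)\big),\qquad x\to\infty.$$

So $S_x\ne0$ for all large $x$. By Lemmas 2 and 3 with $p=F_x$, the coefficients of $F_x$ are not explicit. They are the first differences of $P_s(N)$, so $P_s(N)$ is not explicit either. ∎

## VII. Numerical Examples

Let the inter-arrival time be the sum of two exponential phases with rates $\nu\le\nu'$. By Theorem 1, an explicit formula exists exactly when $\nu'=\nu$ or $\nu'=2\nu+\mu$.

In the second case, put $r=\nu/(\mu+\nu)$. Then $z=(u-u^3)/(r-r^3)$, and
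$$1-F_1=\frac{1-z}{1-B}=\frac{u^2+ru+r^2-1}{r(1+r)}.$$
For $x=1$, equation (6) gives the following analogue of (1):

$$P_s(N)=\sum_{n=1}^{N-1}\frac{(r-r^3)^n}{n\,r(1+r)}\left[\binom{3n/2-2}{n-1}+\frac r2\binom{3(n-1)/2}{n-1}\right].$$

For $\nu=\mu$, the first three summands are $5/8$, $33/256$ and $63/1024$. Direct enumeration with $q_0=3/8$, $q_1=9/32$ and $q_2=21/128$ gives the same values.

Table I compares several laws. It shows that two laws with the same recursion order can differ in whether they have a formula.

**Table I.** Exponential playback, $\rho\ne1$, any $x$ and $j$.

| Inter-arrival law | Explicit formula | Least recursion order |
|---|---|---|
| Exponential or Erlang | yes | 2 |
| Two phases with rates $\mu,3\mu$ | yes | 3 |
| Two phases with rates $\mu,2\mu$ | no | 3 |
| ON/OFF source of [1] | no | 4 |
| Mixture of $k\ge2$ distinct exponentials | no | $2k$ |

## VIII. Conclusion and Discussion

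With exponential playback and matrix-exponential renewal arrivals, explicit starvation formulas exist for exactly three families. Apart from the Poisson process, all their members have coefficient of variation below one. The ON/OFF analysis of [1] therefore cannot be made explicit in the sense of Definition 1. For a fixed threshold and number of starvations, its recursion can be shortened to order four, and no further when $\rho\ne1$.

Some cases remain open. Theorem 2 does not cover $\rho=1$. Theorem 3 does not cover small thresholds, zero rates or ties for the slowest rate. We have also not treated buffers in which neither the arrival times nor the playback times are exponential.

## Appendix: Proof of Lemma 1

Let $E$ be the shift $n\mapsto n+1$, and put $y_i=(n+i)^{n+i}$ for $i\in\mathbb Z$.

*The coefficient field.* As analytic functions of $n$, the $y_i$ are algebraically independent over $\mathbb C(n)$. Indeed, a loop around $-i$ multiplies $y_i$ by $e^{2\pi\mathrm in}$ and fixes the others. For irrational $n$, the values so obtained are Zariski dense.

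By Hardy's theorem [21], a nonzero logarithmico-exponential function has no large real zeros. Applied to real and imaginary parts, this shows that $\mathbb K=\mathbb C(n,y_i:i\in\mathbb Z)$ is a field of sequences.

*Triangular lists.* Call a list of sequences $b_1,\dots,b_k$ *triangular* if, for some $M\ge1$,
$$E^Mb_i\in\mathbb Kb_1+\dots+\mathbb Kb_i\quad\text{for all }i.$$
The property persists when $M$ is replaced by a multiple.

Every explicit sequence lies in the $\mathbb K$-span of a triangular list. This is clear for terms and for $n^n$. For a sum, concatenate the lists. For a product, order the pairwise products lexicographically. For a shift, shift the list. For a partial sum $S$ of $a$, take a list that spans $Ea,\dots,E^Ma$ and append $S$.

*Removing $n^n$.* The coefficient sequence $a$ of an algebraic series satisfies a linear recursion with polynomial coefficients [19]. So its shifts span a finite-dimensional space $W$ over $\mathbb C(n)$, on which $E$ is bijective.

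We claim that every $E^M$-stable subspace of $\mathbb K\otimes W$ is defined over $\mathbb C(n)$. Its reduced echelon basis, relative to a basis of $W$, has entries in some field $\mathbb K_0=\mathbb C(n,y_i:|i|\le i_0)$. By stability, the subspace is also defined over $E^{Mk}\mathbb K_0$ for every $k$. The echelon basis is unique, so its entries lie in both fields. When $Mk>2i_0$, their intersection is $\mathbb C(n)$. This proves the claim.

The kernel of $\mathbb K\otimes W\to\mathbb KW$ is stable and meets $W$ trivially, so it is zero. Now intersect $\mathbb KW$ with the flag of a triangular list whose span contains $W$. We obtain a complete $E^M$-stable flag. By the claim, it comes from a flag
$$0=W_0\subset W_1\subset\dots\subset W_r=W.$$

*The operators.* For any $b\in W_i$, there are polynomials $P\ne0$ and $Q$ such that the sequence $P(n)b_n-Q(n-M)b_{n-M}$ lies in $W_{i-1}$. On generating functions, this operation is $P(\vartheta)-z^MQ(\vartheta)$. Starting from $a$, after $r$ such operations the sequence is eventually zero. ∎
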